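# How Many Combinatorial Benders' Cuts Does Strip Packing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Côté, Dell'Amico and Iori solve the strip packing problem by a Benders' decomposition. A master fixes the horizontal positions of the items, a slave looks for vertical ones, and every failure of the slave yields a cut that is lifted by a linear program. We ask how many cuts this scheme needs, in the worst case, to decide whether $n$ items fit in a given height.

With the published lifting the answer is $2^{\Theta(n^2)}$, however the master solutions, infeasible subsets and optimal liftings are chosen. The lower bound uses a strip of exponential width. We give a combinatorial lifting, for the same master and slave, with which $(n+1)^{n-1}$ cuts suffice for every strip width.

We then prove that this is optimal, up to a factor $1+o(1)$ in the exponent, among all inequalities that are linear in the indicators of item endpoints and left-to-right precedences and whose validity does not depend on the item widths. This bound allows arbitrary real coefficients and holds for polynomially bounded data. For cuts of the original form, under any lifting, $(n-6)!/2$ may be needed just to exclude a height of at most $4/5$ of the optimum. With $2n+1$ items in place of $n$, all the lower bounds hold for both orientations of the instance.

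**Keywords:** Strip packing problem, Benders' decomposition, lifting, hiding set, worst-case analysis.

## 1 Introduction

An instance of the *Strip Packing Problem* (SPP) consists of a strip of width $W$ and a set $\mathcal N$ of $n$ rectangles, with widths $w_j$ and heights $h_j$. The rectangles must be placed in the strip, axis-parallel, unrotated and with disjoint interiors, using the least possible height.

The exact algorithm of Côté et al. (2014) tests one height $z$ at a time. Its *master* chooses horizontal positions so that the items covering any column have total height at most $z$. Relaxations of this type go back to Martello et al. (2003). Its *slave*, called $y$-check, decides whether vertical positions can be added. If they cannot, the algorithm extracts an infeasible subset of items, widens their positions into intervals by solving a linear program, and forbids all combinations of positions in these intervals. The method closed benchmark instances that had been open for decades.

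The procedure terminates because the master has finitely many solutions. As far as we know, nothing more has been proved about the number of cuts. The $\mathcal{NP}$-hardness of the SPP does not settle the matter, since the master and the slave are themselves $\mathcal{NP}$-hard and a few calls to them might always suffice. We determine the worst-case number of cuts, both for the published rule and for the best rule in a broad class.

### 1.1 Main Contributions

Logarithms are in base 2. The three families of cuts mentioned below are defined in Section 2.2.

- We give an $O(n^2)$ lifting procedure with which the decomposition adds at most $(n+1)^{n-1}$ cuts, for all $W$ and $z$ (Theorem 1).
- We introduce *slave cuts*: all linear inequalities in endpoint and precedence indicators that $y$-check implies regardless of the item widths. For infinitely many $n$, we show that $2^{n\log n-O(n\log\log n)}$ of them may be necessary, even with polynomially bounded data (Theorem 2). The worst-case number of slave cuts is thus $n^{(1+o(1))n}$ along these values of $n$.
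- For *lifted cuts* of the original form, with any choice of intervals, we prove a lower bound of $(n-6)!/2$ for odd $n\ge9$. This is within a factor $2^{O(n)}$ of our upper bound, and it already holds for excluding height 4 (Theorem 3).
- For *LP-lifted cuts*, the ones the published rule produces, we construct instances that need $(W/n^2)^{(n-7)/6}$ cuts. The bound reaches $2^{\Omega(n^2)}$ when $W$ is exponential in $n$ (Theorem 4).
- We transfer each lower bound to an instance with $2n+1$ items that is unchanged when the two axes are exchanged (Theorem 5).

The lower bounds are unconditional, and they apply equally to delayed cut generation and to branch-and-cut. They concern the decomposition itself. The full algorithm of Côté et al. (2014) also contains preprocessing, bounding procedures and a truncated branch-and-bound, which we do not analyze.

## 2 The Decomposition and Its Cuts

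### 2.1 Notation

All data are positive integers, and the trial height $z$ is fixed. Columns are numbered $0,\dots,W-1$ and rows $0,\dots,z-1$. We write $[\cdot]$ for the indicator of a condition.

A *placement* $v$ assigns to each item a nonempty interval $[s_j,e_j)\subseteq[0,W)$ with integer endpoints. The length of this interval need not be $w_j$. Item $i$ *precedes* item $j$ if $e_i\le s_j$, and two items *overlap* if neither precedes the other. The overlapping pairs are the edges of the graph $G(v)$. We identify a vector $p$ of positions with the placement $[p_j,p_j+w_j)$, $j\in\mathcal N$.

A graph on a subset of $\mathcal N$ *passes* if there are integers $0\le y_j\le z-h_j$ such that adjacent items have disjoint intervals $[y_j,y_j+h_j)$. Otherwise it *fails*. Subgraphs of a passing graph pass. A placement passes if its graph does, and $y$-check is the problem of deciding this.

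Let $\mathcal W(j)$ be the set of *normal patterns* of item $j$: the sums of widths of subsets of $\mathcal N\setminus\{j\}$ that do not exceed $W-w_j$. Every packing can be pushed to the left until all its positions are normal patterns (Herz 1972, Christofides and Whitlock 1977). The master has a binary variable $x_{jt}$ for each $t\in\mathcal W(j)$, and the constraints

$$\sum_{t\in\mathcal W(j)}x_{jt}=1\qquad (j\in\mathcal N),\tag{1}$$

$$\sum_{j\in\mathcal N}\ \sum_{t\in\mathcal W(j):\ t\le \xi<t+w_j}h_jx_{jt}\le z\qquad (0\le \xi<W).\tag{2}$$

A *master solution* is the position vector of a binary solution of (1)–(2). The left-hand side of (2) is the *load* of column $\xi$. A cut *removes* the master solutions that violate it, and a set of cuts *refutes* height $z$ if it removes all of them. When no packing of height $z$ exists, the decomposition can stop only after generating such a set.

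### 2.2 Three Families of Cuts

**Definition 1** *Let $F$ be a failing graph on $C\subseteq\mathcal N$, and let $l_j\le r_j$ $(j\in C)$ be real numbers such that*

$$l_j+w_j\ge r_i+1\qquad\text{for every ordered pair } (i,j) \text{ adjacent in } F.\tag{3}$$

*The associated* lifted cut *is*

$$\sum_{j\in C}\ \sum_{t\in\mathcal W(j)\cap[l_j,r_j]}x_{jt}\le|C|-1.\tag{4}$$

Cut (4) removes $p$ exactly when $l_j\le p_j\le r_j$ for all $j\in C$. In that case (3) gives $F\subseteq G(p)$, so $p$ fails.

**Definition 2** *A lifted cut is* LP-lifted *if $F$ is the subgraph induced by $C$ in $G(p^*)$ for some master solution $p^*$, and $(l,r)$ is an optimal solution of*

$$\max\Big\{\sum_{j\in C}(r_j-l_j):\ (3),\quad 0\le l_j\le p^*_j\le r_j\le W-w_j\ \ (j\in C)\Big\}.\tag{5}$$

These are the lifted combinatorial Benders' cuts of Côté et al. (2014). We allow any failing subset $C$, minimal or not. An unlifted cut, with $l=r=p^*$, removes a subset of what its LP-lifted version removes, so our lower bounds cover unlifted cuts too.

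Some restriction is needed to bound more general inequalities, because on an infeasible instance even $0\le-1$ is valid. The answer of the slave depends only on the heights and on which items overlap. We therefore consider inequalities that remain valid when the widths are changed.

**Definition 3** *A* slave cut *is an inequality*

$$\varphi(v):=\sum_j\alpha_j(s_j)+\sum_j\beta_j(e_j)+\sum_{i\ne j}\gamma_{ij}\,[e_i\le s_j]\ \le\ \gamma_0\tag{6}$$

*that holds for every passing placement $v$. Here $\alpha_j,\beta_j$ are arbitrary real functions and $\gamma_{ij},\gamma_0$ are arbitrary reals.*

On master solutions the first two sums are linear in $x$. The third sum allows the master to be extended with precedence variables. Slave cuts include the constraints (2). They also include the inequality stating that some edge of a given failing graph must be absent.

Every lifted cut comes from a slave cut. By (3), the inequality

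$$\sum_{j\in C}\big([s_j\le r_j]+[e_j\ge l_j+w_j]\big)\le 2|C|-1$$

can be violated only by a placement $v$ with $F\subseteq G(v)$. On a position vector its $j$-th term equals $1+[l_j\le p_j\le r_j]$, so it reduces to (4).

### 2.3 Prior Work

The decomposition descends from Benders (1962), through the logic-based framework of Hooker and Ottosson (2003) and the combinatorial cuts of Codato and Fischetti (2006). Related decompositions were developed by Delorme et al. (2017) for items that may be rotated and by Côté et al. (2021) for bin packing. Lee and Cheong (2026) use the lifting (5) for several strips. These packing algorithms are evaluated computationally.

Lower bounds on the number of inequalities needed to separate integer points go back to Jeroslow (1975). In Section 4 we use the *hiding sets* of Kaibel and Weltge (2015). Their exponential bound for the traveling salesman problem exchanges pieces of two parallel tracks, as our construction does with many lanes. Our additional task is to realize the lanes by rectangles that have no packing at all, while every nontrivial exchange of lanes passes $y$-check. Dey et al. (2021) bound the size of branch-and-bound trees. That is a different resource, since we charge nothing for solving the master.

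Instances on which slicing lowers the optimal height from 5 to 4 are known (Błądek et al. 2015, Gálvez et al. 2021). The frame in Section 5 is modeled on these examples, and the ratio $5/4$ is not new.

## 3 A Lifting That Does Not Depend on the Strip Width

Normal patterns restrict each item separately, so the master may have far more solutions than there are left-justified arrangements. We map each master solution $p$ to a left-justified vector $q$ and call the slave on $q$. The order in which items are moved is chosen so that one cut, determined by $q$, removes every solution mapped to $q$. The selection rule is in the spirit of the schedule generation of Giffler and Thompson (1960).

**Algorithm 1** Left-justification of a master solution $p$

1. Set $E:=\{0\}$. No item is fixed.
2. For each unfixed item $j$, let $t_j:=\max\{e\in E:e\le p_j\}$ and $\kappa_j:=\max\{p_j+\tfrac12,\ t_j+w_j\}$.
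3. Fix an unfixed item $j$ of smallest $\kappa_j$ at $q_j:=t_j$, and add $q_j+w_j$ to $E$.
4. If some item is unfixed, return to Step 2.

Each $t_j$ can be updated in constant time per round, so the algorithm takes $O(n^2)$ operations. Clearly $0\le q\le p$.

**Lemma 1** *If $i$ and $j$ overlap in $q$, then $p_j<q_i+w_i$ and $p_i<q_j+w_j$.*

**Proof** Let $i$ be fixed first. If $p_j\ge q_i+w_i$, then $q_j\ge q_i+w_i$ and the items do not overlap. Hence $p_j+1\le q_i+w_i$.

In the round in which $i$ is fixed, we therefore have $\kappa_j\ge\kappa_i\ge q_i+w_i>p_j+\frac12$. So $\kappa_j=t_j+w_j$ in that round. As $t_j$ never decreases, $p_i<\kappa_i\le\kappa_j\le q_j+w_j$. □

The modified iteration is as follows. Given $p$, compute $q$. If $q$ passes, we have a packing of height $z$ and stop. Otherwise choose any $C$ that induces a failing subgraph of $G(q)$, for example a minimal one, and add the cut (4) with

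$$l_j=q_j,\qquad r_j=\min\big(\{W-w_j\}\cup\{q_i+w_i-1:\ i\text{ adjacent to }j\text{ in }G(q)\}\big).\tag{7}$$

**Theorem 1** *For every instance and every $z$, the modified decomposition finds a packing of height $z$, or refutes that height, after adding at most $(n+1)^{n-1}$ lifted cuts.*

**Proof** The values (7) satisfy (3) and depend only on $q$. By Lemma 1, every master solution $p$ that Algorithm 1 maps to $q$ satisfies $l\le p\le r$. The cut removes all of these solutions, so $q$ never occurs again.

Each $q_j$ is either 0 or the right endpoint of an item fixed earlier. Join $j$ to an extra root vertex in the first case, and to that item in the second. The result is a tree on $n+1$ labeled vertices, and it determines $q$. By Cayley's formula there are $(n+1)^{n-1}$ such trees. □

The bound still holds if the intervals (7) are enlarged subject to (3), for instance by a linear program. One could obtain the same count by constraining the master to left-justified solutions. Theorem 1 obtains it without changing the master or the form of the cuts.

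## 4 A Matching Lower Bound for Slave Cuts

### 4.1 Two Tools

Two placements $u,u'$ *agree at* an integer $\xi$ if each endpoint of each item is at most $\xi$ in $u$ exactly when it is at most $\xi$ in $u'$. Their *crossover* $u|u'$ takes the endpoints that are at most $\xi$ from $u$, and the others from $u'$. It is again a placement.

We call a set of master solutions a *hiding set* if any two of its members agree at some $\xi$ at which both crossovers pass.

**Lemma 2** *A slave cut removes at most one member of a hiding set.*

**Proof** Consider a single term of (6). If the endpoints it involves lie on the same side of $\xi$, its values on the two crossovers are its values on $u$ and $u'$, in some order. Otherwise it is a precedence term with the same value on all four placements. Hence

$$\varphi(u)+\varphi(u')=\varphi(u|u')+\varphi(u'|u)\le2\gamma_0,$$

so $u$ and $u'$ cannot both violate the cut. □

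The second tool perturbs the widths. Among other things, it ensures that our bounds do not come from permuting identical items. Take a *base instance* with widths $\hat w_j$ and strip width $\hat W$, integers $\delta_j\ge0$, and an integer $A>\sum_j\delta_j$. The *perturbed instance* has the same heights and

$$w_j=A\hat w_j+\delta_j,\qquad W=A(\hat W+1)-1.$$

A position vector is *full* if every column has load exactly $z$. In a full vector each item starts at 0 or where another item ends, so the vector is a master solution.

**Lemma 3**

*(a) If the base instance has no packing of height $z$, neither has the perturbed one.*

*(b) For each full base vector $\hat p$, the perturbed instance has a master solution $p$ with the same precedences, whose endpoints are mapped to those of $\hat p$ by $t\mapsto\lfloor t/A\rfloor$.*

*(c) This correspondence turns a hiding set of full vectors into a hiding set of the same size.*

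**Proof** (a) The map $p_j\mapsto\lfloor p_j/A\rfloor$ preserves precedences and keeps the base items within width $\hat W$.

(b) Let $p_j$ be the largest total perturbed width of a sequence of items in which, according to $\hat p$, each precedes the next and the last precedes $j$. The empty sequence is allowed. The base width of such a sequence is at most $\hat p_j$. Since $\hat p$ is full, some sequence attains $\hat p_j$. Hence

$$A\hat p_j\le p_j\le p_j+\delta_j<A(\hat p_j+1).$$

This proves the claim on endpoints and shows that $p_j\in\mathcal W(j)$. The precedences of $\hat p$ hold in $p$ by construction, and those of $p$ hold in $\hat p$ by rounding down. Items that share a column in $p$ thus overlap pairwise in $\hat p$, and so share a column there. Therefore (2) holds.

(c) If two base vectors agree at $\xi$, their images agree at $A(\xi+1)-1$. The precedences of a crossover are determined by those of its two parents and by the side on which each endpoint lies. None of these changes. □

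### 4.2 The Instance

We build $k$ lanes. Each lane ties some items into a block of height $H$, and $k$ such blocks just fail to fit into two buckets. Reconnecting the lanes makes some blocks shorter and others taller, and then they fit.

Let $k\ge3$ be odd and $m\ge1$. Put

$$\rho=\lceil2\log k\rceil,\qquad H=2^\rho+1,\qquad B=\tfrac{k+1}{2}H-1,\qquad z=2B+3,$$

and let $n=9+\rho+4k+mk$ and $M=n^2$. From left to right, the strip consists of zones 1 to 5, of widths

$$M^3,\quad M^4,\quad D:=M+M^2+mM^7,\quad M^5,\quad M^6.$$

We describe the items together with their positions.

**Frame.** This is the nine-item frame of Côté et al. (2014, Lemma 1), with widened columns. Three items $a_1,a_2,a_3$ of height 1 span zones 1–3, 2–4 and 3–5, respectively. Zones 1 and 5 each contain one further item, of height $z-1$. Zones 2 and 4 each contain two further items, of heights $B$ and $B+1$. Each of these six items is as wide as its zone.

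**Fillers.** There are $\rho$ items spanning zone 3, with heights $1,2,4,\dots,2^{\rho-1}$. The subset sums of these heights are $0,1,\dots,H-2$.

**Lanes.** Measure positions from the left end of zone 3, and let $\sigma(t,i)=t+M+iM^7$. Each lane $t=1,\dots,k$ has four items:

| item | interval | width | height |
|---|---|---|---|
| $L_t$ | $[0,\sigma(t,0))$ | $t+M$ | $t+1$ |
| $U_t$ | $[\sigma(t,0),D)$ | $-t+M^2+mM^7$ | $t$ |
| $V_t$ | $[0,\sigma(t,m))$ | $t+M+mM^7$ | $H-1-t$ |
| $R_t$ | $[\sigma(t,m),D)$ | $-t+M^2$ | $H-t$ |

**Bricks.** There are $m$ batches of $k$ items, each of width $M^7$ and height 1. For each batch $i$ choose a bijection $\pi_i$ from the batch to the lanes. Brick $j$ of that batch occupies $[\sigma(t,i-1),\sigma(t,i))$, where $t=\pi_i(j)$.

Call the resulting position vector $p^\pi$. Each lane, with its bricks, contributes $H$ to every column of zone 3, so the load there is $kH+(H-2)+3=z$. The other zones also have load $z$. Thus all $(k!)^m$ vectors $p^\pi$ are full.

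**Lemma 4** *The instance has no packing of height $z$.*

**Proof** By area, the items meeting any row of such a packing have total width exactly equal to that of the strip. We read this equation digit by digit, a standard device (see, e.g., Henning et al. 2017).

With widths written as above, the equation has the form $\sum_{g=0}^7\lambda_gM^g=0$. Here $|\lambda_0|\le k(k+1)<M$, and $|\lambda_g|\le n<M$ for $1\le g\le6$. Reducing modulo $M$ repeatedly shows that every $\lambda_g$ is zero. Consequently, every row has the following properties.

1. It meets exactly one of the items that span zone 1 in $p^\pi$. The same holds for zones 2, 4 and 5 (coefficients of $M^3,\dots,M^6$).
2. Either it meets exactly one filler or item $a_i$ and no item of the table, or it meets no filler or item $a_i$, exactly one item of type $L$ or $V$, and exactly one of type $R$ or $U$ (coefficients of $M$ and $M^2$).
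3. In the latter case the two items belong to the same lane $t$ (constant term), and they are not $V_t$ and $U_t$ together (coefficient of $M^7$).

By Property 1 for zones 1 and 5, each of $a_1$ and $a_3$ lies in row 0 or row $z-1$. By Property 2 their rows differ. After a vertical reflection if necessary, $a_1$ lies in row 0 and $a_3$ in row $z-1$.

Let $a_2$ lie in row $y$, where $1\le y\le z-2$. By zone 2, the rows above $y$ are covered exactly by one or both of the items of heights $B$ and $B+1$. So $y\in\{1,B+1,B+2\}$. By zone 4, the same is true of the rows below $y$, so $y\in\{B,B+1,2B+1\}$. Since $B\ge2$, we get $y=B+1$. The rows not used by $a_1,a_2,a_3$ therefore form two *buckets* of $B$ rows each.

Let $S_t$ be the set of rows that meet $L_t$ or $V_t$. By Property 2, $|S_t|=H$. By Property 3, all rows of $R_t$ belong to $S_t$, and every row of $V_t$ is a row of $R_t$. So $S_t$ is the union of the rows of $L_t$ and $R_t$. These two intervals have total length $H+1$, hence they intersect and $S_t$ is an interval.

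The sets $S_1,\dots,S_k$ are disjoint, and each lies in a bucket. As $B<\frac{k+1}2H$, a bucket contains at most $\frac{k-1}2$ of them, a contradiction. □

**Lemma 5** *The vectors $p^\pi$ form a hiding set.*

**Proof** Suppose $\pi_i\ne\pi'_i$, and let $\xi$ be the position $\sigma(k,i-1)$ of zone 3. In both vectors, the bricks of batch $i$ start at or before $\xi$ and end after it. Earlier batches end at or before $\xi$, and later ones start after it. All other items have the same positions in both vectors, so the vectors agree at $\xi$. By symmetry it suffices to show that $p^\pi|p^{\pi'}$ passes.

Let $j$ be a brick of batch $i$, with $t=\pi_i(j)$ and $u=\pi'_i(j)$. In the crossover it occupies $[\sigma(t,i-1),\sigma(u,i))$. Define the *block* of $j$ to consist of

- the items $L_t$, $U_t$, $V_u$, $R_u$ and $j$;
- the bricks of earlier batches that $\pi$ assigns to lane $t$;
- the bricks of later batches that $\pi'$ assigns to lane $u$.

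The $k$ blocks partition the lane items and the bricks.

The block of $j$ fits in $H+t-u$ rows. Put $U_t$ in the lowest $t$ rows, the bricks in the next row, and $V_u$ in the $H-1-u$ rows above. The bricks cover exactly $[\sigma(t,0),\sigma(u,m))$. This leaves room for $L_t$ in the lowest $t+1$ rows and for $R_u$ in the highest $H-u$ rows.

The $k$ differences $t-u$ have sum zero and are not all zero. Hence the $\frac{k+1}2$ smallest of them have sum $-\Delta$, where $1\le\Delta<k^2\le H-1$. The corresponding blocks have total height $B-(\Delta-1)$. Together with fillers of total height $\Delta-1$, they occupy $B$ rows. The remaining blocks and fillers also occupy $B$ rows, since $kH+H-2=2B$.

Put $a_1,a_2,a_3$ in rows $0$, $B+1$ and $z-1$, and put the two collections in the two buckets. In zone 2, put the item of height $B$ below $a_2$ and the other above it. In zone 4 do the opposite. The items of height $z-1$ fill the remaining rows of zones 1 and 5. □

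**Theorem 2** *For infinitely many $n$ there is an instance with $n$ items of pairwise distinct widths, and with $W$ and $z$ polynomial in $n$, that has no packing of height $z$ and for which every set of slave cuts refuting $z$ has size at least $2^{\,n\log n-O(n\log\log n)}$.*

**Proof** Take $m=\lceil\log k\rceil$, and perturb the instance with $\delta_j=j$ and $A=n^2$. The widths are then distinct, and all data are polynomial in $n$. By Lemmas 2–5, there is no packing of height $z$ and at least $(k!)^m$ cuts are needed. Since $k=\Theta(n/\log n)$ and $mk=n-O(k)$,

$$m\log k!\ \ge\ mk(\log k-\log e)=n\log n-O(n\log\log n).\qquad\square$$

## 5 Lower Bounds for Lifted Cuts

For cuts of the form (4) we obtain sharper bounds, with constant $z$.

### 5.1 An Instance of Constant Height

Let $\tau\in\{1,2\}$, $m\ge1$, $z=\tau+3$ and $\hat W=2m+6$. The base instance and a full position vector are as follows.

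| items | height | intervals |
|---|---|---|
| $P,\ P'$ | $z-1$ | $[0,2)$ and $[2m+4,2m+6)$ |
| $Q,\ Q'$ | $z-2$ | $[2,3)$ and $[2m+3,2m+4)$ |
| $a,\ b$ | $1$ | $[0,2m+3)$ and $[3,2m+6)$ |
| $c_i\ \ (0\le i\le m)$ | $1$ | $[2i+2,2i+4)$ |
| $d_i^u\ \ (1\le i\le m,\ 1\le u\le\tau)$ | $1$ | $[2i+1,2i+3)$ |

Let $\hat G$ be the overlap graph. We call its edges $c_{i-1}d_i^u$ and $d_i^uc_i$ *links*.

**Lemma 6** *The instance has no packing of height $z$. Every failing subgraph of $\hat G$ contains all the links.*

**Proof** In a packing of height $z$, each row would be filled to the even width $\hat W$. Items $P$ and $P'$ meet all the inner rows $1,\dots,z-2$ and leave width $2m+2$ in them. So $a$ and $b$ lie in outer rows, and they are too wide to share one.

The only items of odd width are $a,b,Q,Q'$. Hence $Q$ and $Q'$ meet the same inner rows. The three vertical positions available to an item of height $z-2$ give three different sets of inner rows, so $Q$ and $Q'$ occupy the same rows. The row of $a$ then has odd total width, a contradiction.

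For the second claim, delete a link at $d=d_i^u$. We show that the remaining graph passes. Put $a$ in row 0 and $b$ in row $z-1$. Let $P,Q$ touch the top and $P',Q'$ the bottom. Place the small items as follows.

- *Left part:* $c_0,\dots,c_{i-1}$ go in row 1, and the $d$-items with index below $i$ go in rows $2,\dots,\tau+1$.
- *Right part:* $c_i,\dots,c_m$ go in row $\tau+1$, and the $d$-items with index above $i$ go in rows $1,\dots,\tau$.

Put $d$ in the row of the $c$-item to which it is no longer adjacent. If $\tau=2$, put the other $d$-item with index $i$ in row 2. No two adjacent items now share a row. □

### 5.2 Arbitrary Lifting

**Theorem 3** *For every odd $n\ge9$ there is an instance with $n$ items of distinct widths, heights at most 3 and $W=n^3-1$, that has no packing of height 4. Refuting height 4 takes at least $(n-6)!/2$ lifted cuts, and at least $2^{(n-7)/2}$ slave cuts.*

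**Proof** Take $\tau=1$, so that $n=2m+7$, and perturb with $\delta_j=j$ and $A=n^2$. There is no packing of height 4 by Lemmas 3 and 6.

In the base instance the $n-6$ items of types $c$ and $d$ are identical. They can therefore be assigned to their intervals in $(n-6)!$ ways, and Lemma 3 turns each assignment into a master solution. In each solution these items induce a path, whose edges are the links. If a lifted cut removes the solution, then its graph $F$ contains this path, by Lemma 6. Two solutions removed by the same cut thus induce the same path, and a path arises from only two assignments. This proves the first bound.

For the second bound, decide independently for each $i=1,\dots,m$ whether $d^1_i$ and $c_i$ exchange intervals. Two of the resulting base vectors that differ at $i$ agree at $\xi=2i+2$. In either crossover, the two items occupy $[2i+1,2i+4)$ and $[2i+2,2i+3)$. Put the first in row 2 and the second in row 1. Place the other items according to their intervals, as in the proof of Lemma 6. Both crossovers pass, so these $2^m$ vectors form a hiding set. Lemmas 2 and 3 conclude the proof. □

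With fewer cuts, the master remains feasible at a height that is at most $4/5$ of the optimum. The search for small infeasible subsets is also of little use here, since a lifted cut that removes any of these solutions involves at least $n-6$ items.

### 5.3 Lifting by Linear Programming

The objective of (5) will shrink one interval to a point if this lengthens two others. With $\tau=2$, this happens to a constant fraction of the items.

**Theorem 4** *Let $m$ and $\nu$ be integers with $2\le\nu\le m/2-1$. There is an instance with $n=3m+7$ items, heights at most 4 and $W=2^\nu(2m+7)-1$, that has no packing of height 5, and for which refuting height 5 takes at least*

$$(2^\nu/m)^{m/2}\ \ge\ (W/n^2)^{(n-7)/6}$$

*LP-lifted cuts.*

**Proof** Take $\tau=2$. Perturb with $A=2^\nu$, giving $d_t^1$ the value $\delta=2^{t-1}$ for $t=1,\dots,\nu$, and all other items $\delta=0$. There is no packing of height 5 by Lemmas 3 and 6.

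*A family of master solutions.* Let $p^0$ be the solution given by Lemma 3. In it, $P$ ends at $2A$. Item $P'$ starts at $A(2m+4)+A-1$, because it is preceded by the sequence $P,Q,d_1^1,\dots,d_m^1,Q'$. Now place each $c_i$ at $2A(i+1)+o_i$, where the integer offsets satisfy

$$0=o_0=\dots=o_{\nu-1}\le o_\nu\le\dots\le o_{m-2}\le o_{m-1}=o_m=A-1.$$

All endpoints still round down to their base values. So no precedence is created, and a precedence can be lost only between items that abut in the base vector. The $c$-items abut only one another, $P$ and $P'$, and these precedences are kept. Hence the overlap graph is $\hat G$, and (2) holds.

The new positions are normal patterns. For $i<\nu$, add the widths of $P,c_0,\dots,c_{i-1}$. For $i\ge\nu$, add the widths of $c_0,\dots,c_{i-\nu}$ and of one of $d_t^1,d_t^2$ for each $t\le\nu$, chosen according to the binary digits of $o_i$.

Let $X$ be the resulting set of master solutions. There are $f=m-1-\nu\ge m/2$ free offsets, so $|X|=\binom{A+f-1}{f}\ge A^f/f!$. This is at least $(A/m)^{m/2}$ if $A\ge m$, and otherwise the theorem is trivial. It remains to show that an LP-lifted cut removes at most one member of $X$.

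*The intervals of the $c$-items collapse.* Consider a cut obtained from $p^*$, $F$ and $(l,r)$ that removes some $p\in X$. Then $l\le p\le r$ on $C$, and $F\subseteq\hat G$. By Lemma 6, $F$ contains all the links. Thus, whenever $g$ and $g'$ are linked, (3) gives

$$l_g+w_g>p_{g'}\qquad\text{and}\qquad r_g+1\le p_{g'}+w_{g'}.\tag{8}$$

Fix $j=c_i$ with $\nu\le i\le m-2$. Then $p_j\ge6A$, and $\theta:=p_j+w_j<A(2m+1)$. We call the two $d$-items with the same index *twins*. We claim that $l_j=r_j=p^*_j$.

Suppose $l_j<p^*_j$, and let $d$ be either of $d_{i+1}^1,d_{i+1}^2$. By (8), $r_d+1\le\theta$. Any neighbor $g\ne j$ of $d$ is $a$, $b$, $c_{i+1}$ or the twin of $d$. Each of these satisfies $l_g+w_g>\theta$:

- For $a$ and $b$, this holds because $w_g>\theta$.
- Item $c_{i+1}$ is linked to $d_{i+2}^1$, and the twin is linked to $c_{i+1}$. Since $j$ precedes both $d_{i+2}^1$ and $c_{i+1}$, the inequality follows from (8).

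Also $W-w_d>\theta$. So the only constraint that can stop $r_d$ from increasing is $l_j+w_j\ge r_d+1$. Increase $l_j$ and both values $r_d$ by a small $\varepsilon>0$. The solution remains feasible and the objective grows by $\varepsilon$, contradicting optimality.

Suppose $r_j>p^*_j$, and let $d$ be either of $d_i^1,d_i^2$. By (8), $l_d+w_d>p_j$. As $w_d<3A$, this also gives $l_d>0$. Any neighbor $g\ne j$ of $d$ is $a$, $b$, $c_{i-1}$ or the twin of $d$. Each of these satisfies $r_g+1\le p_j$:

- For $a$ and $b$, we have $r_g+1\le W-w_g+1=4A$.
- Item $c_{i-1}$ is linked to $d_{i-1}^1$, and the twin is linked to $c_{i-1}$. Since both $d_{i-1}^1$ and $c_{i-1}$ precede $j$, the inequality follows from (8).

So we may decrease $r_j$ and both values $l_d$ by a small $\varepsilon$, again contradicting optimality.

The claim follows. The cut therefore fixes all of $o_\nu,\dots,o_{m-2}$, and $p$ is the only member of $X$ that it removes. □

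**Corollary 1** *The worst-case number of LP-lifted cuts needed to refute an infeasible height, over instances with at most $n$ items and arbitrary strip width, is $2^{\Theta(n^2)}$.*

**Proof** With $\nu=\lfloor m/2\rfloor-1$, Theorem 4 gives $2^{n^2/36-O(n\log n)}$. Conversely, one cut per master solution suffices, and there are at most $\prod_j|\mathcal W(j)|\le2^{n(n-1)}$ master solutions. □

The gap between the two liftings appears already at polynomial width. Choosing $\nu$ so that $W=\Theta(n^9)$ gives a lower bound of $n^{(7/6-o(1))n}$, against the $(n+1)^{n-1}$ cuts of Theorem 1.

## 6 Exchanging the Two Axes

Côté et al. (2014) exchange widths and heights when this gives a smaller master. That would shrink the masters of Section 5 considerably. We now show that no rule for choosing the orientation avoids our lower bounds.

**Theorem 5** *Let $I$ be an instance from Theorem 2, 3 or 4, with $n$ items and trial height $z$. There is an instance $J$ with $2n+1$ items, whose strip width and trial height both equal some $S\le z\sum_jw_j$, with the following properties. It is unchanged when widths and heights are exchanged. It has no packing of height $S$. Refuting $S$ takes at least the numbers of cuts stated for $I$.*

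**Proof** Let $W^*>W$ be the least width in which the items of $I$ can be packed with height $z$, and let $S=zW^*$. Instance $J$ consists of

- a set $I_1$ of items of width $zw_j$ and height $h_j$;
- a set $I_2$ of items of width $h_j$ and height $zw_j$;
- a square $K$ of side $S-z$.

The symmetry is evident.

*Infeasibility.* Suppose $J$ is packed in the $S\times S$ square. Every $w_j$ is at least 2, so no item of $I_1$ shares a row with $K$. Deleting the rows of $K$ gives a packing of $I_1$ of height $z$.

Call a sequence of items of $I_1$ a *chain* if each precedes the next and shares a row with it. If every chain had total width at most $S-z$, then pushing all items to the left would pack $I$ in width $W^*-1$. Since widths in $I_1$ are multiples of $z$, some chain must have total width $S$. Its items abut along segments of positive length and join the left side of the square to the right side.

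By symmetry, a similar chain of items of $I_2$ joins the bottom to the top. Each chain contains, in the interior of its union relative to the square, a curve joining its two sides. The two curves meet. Hence an item of $I_1$ and an item of $I_2$ intersect in positive area, a contradiction.

*Transfer of the bounds.* Extend each master solution $p$ of $I$ as follows. Place $I_1$ at $zp$ and $K$ at 0. Place $I_2$ in the last $z$ columns according to a fixed left-justified packing of height $S$, which exists by the choice of $W^*$. Since $zW\le S-z$, this is a master solution of $J$.

In such an extension, a subgraph of the overlap graph passes at height $S$ whenever its restriction to $I_1$ passes at height $z$: put $K$ above $I_1$. The same holds for crossovers. Hence hiding sets extend to hiding sets, with $z\xi$ in place of $\xi$, and every failing subgraph still contains all the links. This transfers Theorems 2 and 3.

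The proof of Theorem 4 applies with all positions and widths multiplied by $z$, after two further checks.

First, $K$ is a new possible neighbor of $d$. It satisfies both required inequalities, since $l_K+w_K\ge zW>\theta$ and $r_K+1\le z+1\le p_j$.

Second, the wider strip weakens the upper bounds on $r_a$ and $r_b$. In the solution $p^0$ of $I$, move all items except $P,Q,a,c_0$ to the right by $A$. This creates no overlap and destroys the links at $c_0$, so the result passes by Lemma 6. Hence $W^*\le W+A$. For $g\in\{a,b\}$ it follows that $r_g+1\le5Az\le p_j$, as required. □

## 7 Conclusions

We determined how the number of cuts in the Benders' decomposition of the SPP grows in the worst case. The published lifting needs $2^{\Theta(n^2)}$ cuts when the strip width is unrestricted. Left-justifying the master solution before calling the slave reduces this to at most $(n+1)^{n-1}$. No family of slave cuts improves the leading term $n\log n$ of the exponent. A better guarantee for this master would require cuts outside Definition 3, such as inequalities whose validity uses the actual widths, as the arguments in Lemmas 4 and 6 do.

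These are worst-case results, and we have not tested the new lifting computationally. It needs no change to the master or the slave, so it can be inserted into existing codes. Instances with large $W$ are the natural place to try it.
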